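\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathcal T}
\newcommand{\old}{\mathrm{old}}

\title{\LARGE\bf A Short Proof of the Finite-Depth Policy Sensitivity Bounds via Bellman Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The first-order response of a locally optimal policy to a change in another agent's behavior is determined by the policy Hessian and a mixed derivative of the return. Shi, Shishika, and Wang bounded the error made when these derivatives are propagated only to a finite depth, by counting the terms that truncation removes from each stage reward. We give a shorter proof with the same hypotheses and constants. One additional stage of propagation changes the truncated objective by a single expected Bellman residual, which vanishes at the reference parameters. One product-rule calculation then bounds both errors. The bounds appear as tails of a nonnegative sum, from which their monotonicity and discounted envelopes can be read off. A four-state game shows that the constants are optimal.
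\end{abstract}

\section{Introduction}

A policy trained against one opponent or teammate may need correction when that agent behaves differently. Implicit differentiation supplies a first-order correction, at the price of two second derivatives of the expected return. Shi, Shishika, and Wang~\cite{shi} reduce this price by differentiating through only the first $\T$ stages and freezing the value function there. Their main result \cite[Theorem~1]{shi} bounds the error in both derivatives. This paper asks how directly those bounds can be proved.

\textit{Literature review}:
The only earlier proof we know of is the one in~\cite{shi}. It starts from a second-order Bellman decomposition and passes to a truncated objective. It then expands each expected stage reward into a product of policy and transition factors, sorts the terms of the second derivatives into three families, and counts which terms of each family survive truncation. We take the truncated objective from that proof and replace the other steps.

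Our main tool is the performance-difference identity of Kakade and Langford~\cite{kakade}; see also Cao and Guo~\cite{cao}. Its finite-horizon proof by changing one stage at a time is standard \cite[Lemma~6.1]{foster}. The closest argument to ours is that of Metelli, Mutti, and Restelli \cite[Section~3]{metelli}. They let the policy and the transition kernel vary together, and combine the identity with a perturbation bound for state distributions to guarantee policy improvement. The residual used below is the finite-horizon form of their coupled relative advantage.

Second derivatives of the return have also been studied without depth truncation. Agarwal et al.~\cite{agarwal} bound the full policy Hessian by action sums of policy derivatives. Tang et al.~\cite{tang} analyze Hessian estimates by expanding the return in factors that vanish at the reference policy, truncating the order of the expansion. None of these tools is claimed as new here. Our step is to differentiate the performance-difference identity stage by stage, which reproduces the constants of~\cite{shi} exactly. The identities we need are proved below.

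\textit{\textbf{Contributions}} are as follows.
(i) \textit{One calculation for both bounds.} We prove all of \cite[Theorem~1]{shi} by comparing consecutive depths, with no second-order Bellman recursion, trajectory expansion, or count of retained terms.
(ii) \textit{Dependence on values.} The proof uses rewards only through a bound on the reference reward-to-go, so it gives smaller bounds for terminal rewards.
(iii) \textit{Sharpness.} A separate example shows that neither bound can be lowered under the stated hypotheses.

\section{Problem Formulation}

\subsection{Parameterized Interactive-Agent MDP}
We work in the model of~\cite{shi}. A learning agent has state space $\mathcal S$, finite action set $\mathcal A_{\mathsf L}$, and policy $\pi_\theta(a\mid s)$, with $\theta\in\mathbb R^{d_\theta}$. A second agent responds according to a policy with parameter $\kappa\in\mathbb R^{d_\kappa}$. Averaging over its response gives the transition kernel $P_\kappa(ds'\mid s,a)$. The initial law $\rho_0$ and the bounded reward $r(s,a,s')$ depend on neither parameter. Terminal states are absorbing and earn no further reward. For horizon $H$ and discount $\gamma\in(0,1]$, the return is
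\[
J(\theta;\kappa)=\mathbb E\Big[\sum_{t=0}^{H-1}\gamma^t r(s_t,a_t,s_{t+1})\Big].
\]
Fix a \emph{reference point} $(\theta^\star(\kappa_\old),\kappa_\old)$.

\begin{assumption}[Regularity]\label{as:reg}
(i) Near the reference point, $\pi_\theta$ is twice continuously differentiable, $P_\kappa$ is differentiable, and derivatives may be taken under the integrals that define values and state distributions.
(ii) $\nabla_\theta J$ is continuously differentiable near the reference point, at which $\nabla_\theta J=0$ and $\nabla^2_{\theta\theta}J\prec0$.
\end{assumption}

These are the regularity conditions of \cite[Assumption~1]{shi}, together with that paper's standing convention on interchanging derivatives and integrals. The interchange is automatic for finite $\mathcal S$. Part (ii) is needed for the sensitivity, but not for the derivative bounds.

\subsection{Sensitivity-based Adaptation}
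Let $\mathbf H_\old=\nabla^2_{\theta\theta}J$ and $\mathbf M_\old=\nabla^2_{\theta\kappa}J$, both at the reference point. By the implicit function theorem, the local optimizer $\theta^\star(\kappa)$ has derivative
\[
\mathbf S_\old=-\mathbf H_\old^{-1}\mathbf M_\old
\]
at $\kappa_\old$. A behavioral change $\Delta\kappa$ thus calls for the first-order correction $\mathbf S_\old\Delta\kappa$.

\subsection{Problem of Interest}
\begin{problem}[Truncation Error]
Bound the spectral-norm errors of the depth-$\T$ approximations of $\mathbf H_\old$, $\mathbf M_\old$, and $\mathbf S_\old$ defined in Section~\ref{sec:method}.
\end{problem}

Like the theorem in~\cite{shi}, our analysis concerns the \emph{ideal setting}: the frozen boundary value is the exact reference value, and the expectation over $\rho_0$ is exact.

\section{Method}\label{sec:method}
We first recall the approximations, and then compute the effect of increasing the depth by one.

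\subsection{Finite-Depth Sensitivity Approximation}
Write $p(a,ds'\mid s)=\pi_\theta(a\mid s)P_\kappa(ds'\mid s,a)$ for the law of one stage. The transition and Bellman operators are
\begin{align*}
(Kf)(s)&=\sum_a\int p(a,ds'\mid s)\,f(s'),\\
(Bf)(s)&=\sum_a\int p(a,ds'\mid s)\,[r(s,a,s')+\gamma f(s')].
\end{align*}
The state at stage $t$ has law $\mu_t=\rho_0K^t$, and we abbreviate $\int f\,d\mu$ to $\mu f$. The objects $p$, $K$, $B$, and $\mu_t$ depend on $(\theta,\kappa)$. In contrast, $\bar V_t$ denotes the value function $B^{H-t}0$ evaluated at the reference point, and is held fixed.

For $\T\in\{1,\dots,H\}$ and $t<\T$, the truncated quantities of~\cite{shi} are $\widehat V_{\T}=\bar V_{\T}$, $\widehat V_t=B\widehat V_{t+1}$, and
\begin{align*}
\widehat Q_t(s,a)&=\int P_\kappa(ds'\mid s,a)\,[r(s,a,s')+\gamma\widehat V_{t+1}(s')],\\
\widehat G_t(s)&=\sum_a\nabla_\theta\pi_\theta(a\mid s)\,\widehat Q_t(s,a).
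\end{align*}
The estimates $\widehat{\mathbf H}^{(\T)}_\old$ and $\widehat{\mathbf M}^{(\T)}_\old$ are the reference values of
\begin{equation}\label{eq:estimate}
\sum_{t=0}^{\T-1}\gamma^t\!\int\!\Big(\widehat G_t(s)[\nabla_\zeta\mu_t(ds)]^\top
+\mu_t(ds)\frac{\partial\widehat G_t(s)}{\partial\zeta^\top}\Big)
\end{equation}
for $\zeta=\theta$ and $\zeta=\kappa$, respectively. When the inverse exists, set $\widehat{\mathbf S}^{(\T)}_\old=-[\widehat{\mathbf H}^{(\T)}_\old]^{-1}\widehat{\mathbf M}^{(\T)}_\old$.

\subsection{Bellman Residual Decomposition}
Define the truncated objectives $J_t=\rho_0B^t\bar V_t$ for $0\le t\le H$. Since $\bar V_H=0$, we have $J_H=J$. The next fact is also used in~\cite{shi}. It is a form of the policy-gradient theorem~\cite{sutton}, and the Appendix verifies it in a few lines.

\begin{lemma}\label{lem:objective}
Under Assumption~\ref{as:reg}(i), at the reference point,
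\[
\widehat{\mathbf H}^{(\T)}_\old=\nabla^2_{\theta\theta}J_{\T},\qquad
\widehat{\mathbf M}^{(\T)}_\old=\nabla^2_{\theta\kappa}J_{\T}.
\]
\end{lemma}

For $t<H$, define the Bellman residual
\[
e_t=B\bar V_{t+1}-\bar V_t .
\]
By the definition of $\bar V_t$, \emph{the function $e_t$ is zero at the reference point}. Since $Bf-Bg=\gamma K(f-g)$,
\begin{equation}\label{eq:step}
J_{t+1}-J_t=\rho_0\big[B^t(B\bar V_{t+1})-B^t\bar V_t\big]=\gamma^t\mu_te_t .
\end{equation}
The two truncation errors are therefore second derivatives of $J-J_{\T}=\sum_{t=\T}^{H-1}\gamma^t\mu_te_t$.

\section{Sensitivity Error Analysis}

\subsection{Derivative Truncation Error}
Let $\|\cdot\|_1$ be the total-variation norm of a signed measure, normalized so that a probability measure has norm one. The following is \cite[Assumption~2]{shi}.

\begin{assumption}[Uniform Derivative Bounds]\label{as:bounds}
There are finite constants $R,C_\theta,C_{\theta\theta},C_\kappa\ge0$ such that $|r|\le R$ and, at the reference point, for all states, actions, and unit vectors $v$,
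\begin{gather*}
\sum_a\|\nabla_\theta\pi_\theta(a\mid s)\|_2\le C_\theta,\\
\sum_a\|\nabla^2_{\theta\theta}\pi_\theta(a\mid s)\|_2\le C_{\theta\theta},\\
\|v^\top\nabla_\kappa P_\kappa(\cdot\mid s,a)\|_1\le C_\kappa .
\end{gather*}
\end{assumption}

\begin{theorem}[Shi, Shishika, and Wang]\label{thm:main}
Let Assumptions~\ref{as:reg}(i) and~\ref{as:bounds} hold. In the ideal setting, each depth $\T\in\{1,\dots,H\}$ satisfies
\[
\|\widehat{\mathbf H}^{(\T)}_\old-\mathbf H_\old\|_2\le\eta^{(\T)}_{\mathbf H},\quad
\|\widehat{\mathbf M}^{(\T)}_\old-\mathbf M_\old\|_2\le\eta^{(\T)}_{\mathbf M},
\]
where
\begin{align*}
\eta^{(\T)}_{\mathbf H}&=R\gamma^{\T}\sum_{q=0}^{H-\T-1}\gamma^q(q+1)\big[C_{\theta\theta}+(q+2\T)C_\theta^2\big],\\
\eta^{(\T)}_{\mathbf M}&=RC_\theta C_\kappa\gamma^{\T}\sum_{q=0}^{H-\T-1}\gamma^q(q+1)(q+2\T+1).
\end{align*}
These quantities do not increase with $\T$ and are zero for $\T=H$. If $\gamma<1$, then
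\begin{align*}
\eta^{(\T)}_{\mathbf H}&\le\frac{R[C_{\theta\theta}+2(H-1)C_\theta^2]}{(1-\gamma)^2}\,\gamma^{\T},\\
\eta^{(\T)}_{\mathbf M}&\le\frac{R(2H-1)C_\theta C_\kappa}{(1-\gamma)^2}\,\gamma^{\T}.
\end{align*}
\end{theorem}

\begin{proof}
Fix unit vectors $u,v$, put $D=u^\top\nabla_\theta$, and set
\[
(D',b,c)=\begin{cases}
(v^\top\nabla_\theta,\ C_\theta,\ C_{\theta\theta})&\text{for }\mathbf H,\\
(v^\top\nabla_\kappa,\ C_\kappa,\ C_\theta C_\kappa)&\text{for }\mathbf M.
\end{cases}
\]
All derivatives are evaluated at the reference point. By Lemma~\ref{lem:objective}, the error to be bounded is $\sup_{u,v}|D'D(J-J_{\T})|$.

Since $p=\pi_\theta P_\kappa$, Assumption~\ref{as:bounds} gives $\|Dp\|_1\le C_\theta$, $\|D'p\|_1\le b$, and $\|D'Dp\|_1\le c$ at every state. In $e_t$, only $p$ depends on the parameters, and its integrand satisfies
\[
|r+\gamma\bar V_{t+1}|\le W_t:=R\sum_{\ell=t}^{H-1}\gamma^{\ell-t}.
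\]
Hence $|De_t|\le C_\theta W_t$, $|D'e_t|\le bW_t$, and $|D'De_t|\le cW_t$.

Next, $D\mu_0=0$ and $D\mu_{t+1}=(D\mu_t)K+\mu_t(DK)$. A Markov kernel does not increase total variation, so $\|D\mu_t\|_1\le tC_\theta$. Likewise $\|D'\mu_t\|_1\le tb$.

Because $e_t=0$ at the reference point, the product rule reads
\[
D'D(\mu_te_t)=\mu_t(D'De_t)+(D\mu_t)(D'e_t)+(D'\mu_t)(De_t).
\]
Inserting the preceding bounds and summing \eqref{eq:step} gives
\begin{equation}\label{eq:tail}
|D'D(J-J_{\T})|\le\sum_{t=\T}^{H-1}\gamma^tW_t\,(c+2tbC_\theta).
\end{equation}
The right-hand side is exactly $\eta^{(\T)}_{\mathbf H}$ or $\eta^{(\T)}_{\mathbf M}$. Indeed, after substituting $\gamma^tW_t=R\sum_{\ell=t}^{H-1}\gamma^\ell$, the coefficient of $R\gamma^{\T+q}$ for $0\le q<H-\T$ is
\[
\sum_{t=\T}^{\T+q}(c+2tbC_\theta)=(q+1)\big[c+(q+2\T)bC_\theta\big].
\]
The summands in \eqref{eq:tail} are nonnegative and independent of $\T$, so the sum is nonincreasing in $\T$; it is empty at $\T=H$. For $\gamma<1$, the envelopes follow from $t\le H-1$, $W_t\le R/(1-\gamma)$, and $\sum_{t\ge\T}\gamma^t=\gamma^{\T}/(1-\gamma)$.
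\end{proof}

\begin{remark}[Terminal Rewards]
The derivation of \eqref{eq:tail} allows $W_t$ to be any uniform bound on $|r+\gamma\bar V_{t+1}|$. If reward is paid only on entering a terminal state, one may take $W_t=R$. For $\gamma=1$, the mixed-derivative error is then at most $RC_\theta C_\kappa(H^2-\T^2)$, whereas $\eta^{(\T)}_{\mathbf M}$ grows cubically in $H$ at fixed depth.
\end{remark}

\subsection{Sensitivity Truncation Error}
For completeness, we also derive \cite[Corollary~1]{shi}.

\begin{corollary}
Let Assumptions~\ref{as:reg} and~\ref{as:bounds} hold in the ideal setting, and suppose that $\eta^{(\T)}_{\mathbf H}<m:=\lambda_{\min}(-\mathbf H_\old)$. Then $\widehat{\mathbf H}^{(\T)}_\old$ is invertible and
\[
\|\widehat{\mathbf S}^{(\T)}_\old-\mathbf S_\old\|_2\le
\frac{\eta^{(\T)}_{\mathbf M}+\eta^{(\T)}_{\mathbf H}\|\mathbf S_\old\|_2}{m-\eta^{(\T)}_{\mathbf H}}.
\]
\end{corollary}

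\begin{proof}
Drop the indices. By Theorem~\ref{thm:main}, the least singular value of $\widehat{\mathbf H}$ is at least $m-\eta_{\mathbf H}>0$. Now take norms in
$\widehat{\mathbf H}(\widehat{\mathbf S}-\mathbf S)=(\mathbf M-\widehat{\mathbf M})+(\mathbf H-\widehat{\mathbf H})\mathbf S$.
\end{proof}

\section{Example}
This section is not needed for the proof. It uses \eqref{eq:step} to show that both $\eta^{(\T)}_{\mathbf H}$ and $\eta^{(\T)}_{\mathbf M}$ are optimal, for every $H$, $\T$, $\gamma$ and all positive $R,C_\theta,C_{\theta\theta},C_\kappa$.

The state is $(\sigma,z)\in\{\pm1\}^2$. Initially $z=1$, while $\sigma$ is uniform and never changes. At each stage, the two agents in turn multiply $z$ by an action in $\{\pm1\}$. The reward is $-Rz'$, where $z'$ is the resulting sign. Fix $\lambda\in(0,1)$. For scalar $(\theta,\kappa)$ near the reference point $(0,0)$, the actions of the learner and the second agent have means
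\[
x=\lambda+\sigma C_\theta\theta+\tfrac12C_{\theta\theta}\theta^2,\qquad
y=\lambda+\sigma C_\kappa\kappa .
\]
Assumptions~\ref{as:reg}(i) and~\ref{as:bounds} hold with the prescribed constants.

Put $w_t=R\sum_{j=0}^{H-t-1}(\gamma\lambda^2)^j$. Given $\sigma$, each stage multiplies the mean of $z$ by $xy$. Thus $\bar V_t=-\lambda^2w_tz$, $e_t=-w_tz(xy-\lambda^2)$, and
\[
\mu_te_t=-w_t\,\mathbb E_\sigma\big[(xy)^t(xy-\lambda^2)\big].
\]
Differentiating at $(0,0)$ and summing \eqref{eq:step} yields
\begin{align*}
\widehat{\mathbf H}^{(\T)}_\old-\mathbf H_\old&=\sum_{t=\T}^{H-1}(\gamma\lambda^2)^tw_t\,(\lambda C_{\theta\theta}+2tC_\theta^2),\\
\widehat{\mathbf M}^{(\T)}_\old-\mathbf M_\old&=\sum_{t=\T}^{H-1}(\gamma\lambda^2)^tw_t\,(2t+1)C_\theta C_\kappa .
\end{align*}
Assumption~\ref{as:reg}(ii) holds as well. Near the reference point, $J$ is a polynomial, and $J(\theta;0)$ is even in $\theta$ by symmetry in $\sigma$. Since $J_0$ is constant, $-\mathbf H_\old$ equals the first sum started at $t=0$, which is positive. As $\lambda\uparrow1$, we have $w_t\to W_t$, so both errors converge to their bounds in \eqref{eq:tail}.

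\section{Conclusion}
The truncation bounds of Shi, Shishika, and Wang follow from the one-stage identity \eqref{eq:step} and the product rule. Each summand in \eqref{eq:tail} bounds the effect of one further stage of propagation, and the total is sharp in the worst case.
\textit{Limitations:} Like the original theorem, the result covers truncation alone. Errors from an inexact critic or from sampled initial states require separate estimates.

\appendix
\subsection*{Proof of Lemma~\ref{lem:objective}}
Differentiating $\widehat V_t=B\widehat V_{t+1}$ in $\theta$ gives
$\nabla_\theta\widehat V_t=\widehat G_t+\gamma K\nabla_\theta\widehat V_{t+1}$, and $\nabla_\theta\widehat V_{\T}=0$. Hence, throughout a neighborhood of the reference point,
\[
\nabla_\theta J_{\T}=\rho_0\nabla_\theta\widehat V_0=\sum_{t=0}^{\T-1}\gamma^t\mu_t\widehat G_t .
\]
The derivative of this sum with respect to $\zeta\in\{\theta,\kappa\}$ is \eqref{eq:estimate}. \hfill$\square$

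\begin{thebibliography}{9}
\bibitem{shi} L.~Shi, D.~Shishika, and X.~Wang, ``Adapting to changes in agent behavior via finite-depth policy sensitivity,'' arXiv:2610.07475, 2026.

\bibitem{kakade} S.~Kakade and J.~Langford, ``Approximately optimal approximate reinforcement learning,'' in \emph{Proc. ICML}, 2002.

\bibitem{cao} X.-R.~Cao and X.~Guo, ``A unified approach to Markov decision problems and performance sensitivity analysis with discounted and average criteria: multichain cases,'' \emph{Automatica}, vol.~40, pp.~1749--1759, 2004.

\bibitem{foster} D.~J.~Foster and A.~Rakhlin, ``Foundations of reinforcement learning and interactive decision making,'' arXiv:2312.16730.

\bibitem{metelli} A.~M.~Metelli, M.~Mutti, and M.~Restelli, ``Configurable Markov decision processes,'' in \emph{Proc. ICML}, 2018, arXiv:1806.05415.

\bibitem{agarwal} A.~Agarwal, S.~M.~Kakade, J.~D.~Lee, and G.~Mahajan, ``On the theory of policy gradient methods: Optimality, approximation, and distribution shift,'' \emph{J. Mach. Learn. Res.}, vol.~22, 2021, arXiv:1908.00261.

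\bibitem{tang} Y.~Tang, T.~Kozuno, M.~Rowland, R.~Munos, and M.~Valko, ``Unifying gradient estimators for meta-reinforcement learning via off-policy evaluation,'' in \emph{Proc. NeurIPS}, 2021, arXiv:2106.13125.

\bibitem{sutton} R.~S.~Sutton, D.~McAllester, S.~Singh, and Y.~Mansour, ``Policy gradient methods for reinforcement learning with function approximation,'' in \emph{Advances in Neural Information Processing Systems 12}, 2000.
\end{thebibliography}

\end{document}
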